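# Can Any Feature Map Outperform Random Features on Spiked Covariates?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spiked covariates model of Ghorbani, Mei, Misiakiewicz and Montanari, the target depends on a $d_0$-dimensional subspace of $\mathbb R^d$ along which the covariates have variance $r^2$. Random features (RF) need about $m^\ell$ neurons to fit a polynomial of degree $\ell$, where $m=d_0+(d-d_0)/r^2$. Yet these targets span only about $d_0^\ell$ dimensions.

Is this loss a defect of RF, or is it shared by every feature map chosen without knowledge of the subspace? We show that it is shared, including the constant. The Marchenko–Pastur fixed point equation for Gaussian features holds, as a non-asymptotic inequality, for arbitrary features. This gives the exact minimax approximation error with $N\sim\psi m^\ell/\ell!$ features, and an explicit RF model attains it.

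The same argument covers neural tangent models with any activation and depth, and the ridge bias of any kernel. On general products of spheres we determine the optimal number of features up to constants. There, RF can be polynomially suboptimal.

## 1 Introduction

Consider predicting $f_*(x)$ from covariates $x\in\mathbb R^d$ with a model that is linear in its parameters:
$$\mathcal F=\Big\{\sum_{i=1}^N a_i\phi_i(x):\ a\in\mathbb R^N\Big\}.\tag{1}$$
The features $\phi_i$ are chosen before any data are seen. The RF model uses $\sigma(\langle w_i,x\rangle)$ with random weights $w_i$. The neural tangent (NT) model uses $x_j\sigma'(\langle w_i,x\rangle)$. Sketches of polynomial kernels and linearizations of deep or convolutional networks are further examples.

Ghorbani, Mei, Misiakiewicz and Montanari [GMMM20] studied RF and NT when the target and the covariates share a low-dimensional structure. They found that both models are governed by an effective dimension $d_{\rm eff}=\max(d_0,d/r^2)$. To fit degree $\ell$, RF needs about $d_{\rm eff}^\ell$ neurons and NT about $d_{\rm eff}^{\ell-1}$. Thus NT behaves as if it had $Nd_{\rm eff}$ parameters, although it has $Nd$.

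Their lower bounds use the harmonic expansion of an activation function, so they leave room for better features. Lower bounds for arbitrary features usually come from counting dimensions in a fixed space $L^2(\mu)$ [Bar93, AL19, KMS20]. Here that gives only $d_0^\ell$, because fixing the covariate distribution fixes the subspace. Different subspaces, meanwhile, give mutually singular distributions.

Is the effective dimension a property of RF and NT, or of the problem?

### 1.1 Overview

We show that it is a property of the problem. Set
$$m=d_0+\frac{d-d_0}{r^2}\asymp d_{\rm eff}.$$
The proof rests on two observations.

*(1) The spiked model contains a hypercube of dimension $m$.* Suppose $m$ is an integer, and rotate the cube $\{\pm r\}^m\times\{0\}^{d-m}$ at random. Choose any $d_0$ of its $m$ axes. Every vertex has squared norm $r^2d_0$ along these axes and $d-d_0$ orthogonally to them. Each vertex is therefore a valid covariate vector for all $\binom m{d_0}$ subspaces at once.

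Features that work for a typical subspace must then fit most of the $\binom m\ell$ parities of degree $\ell$ on one cube, where dimensions can be counted. On this cube the NT model has dimension at most $Nm$, which explains its effective number of parameters.

*(2) The cube can have unequal sides.* On a box with about $d_0$ coordinates $\pm r$ and $d-d_0$ coordinates $\pm1$, good features must partly capture the parities involving short sides as well. Adding these contributions gives the sharp constant.

Appendix B treats covariates with several variance levels. There the intrinsic dimension can be much smaller than the effective dimension of RF.

### 1.2 Notations and outline

We write $\mathsf P_k$ for the projection onto spherical harmonics of degree $k$, and $\mathsf P_{>\ell}=\sum_{k>\ell}\mathsf P_k$. The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_k(G)^2=k!$ for $G\sim\mathsf N(0,1)$. Unmarked norms of functions are $L^2$ norms.

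Section 2 states the results for the spiked model, and Section 3 relates them to earlier work. The appendices contain the general model and all proofs.

## 2 Rigorous results for arbitrary feature maps

### 2.1 The spiked covariates model with unknown subspace

Let $r\ge1$ and $2\le d_0\le d-2$. For an orthogonal matrix $O=[U|U^\perp]$ with $U\in\mathbb R^{d\times d_0}$, let
$$x=Uz_0+U^\perp z_1,\qquad f_*(x)=\varphi(U^\top x).$$
Here $z_0$ and $z_1$ are independent and uniform on $\mathbb S^{d_0-1}(r\sqrt{d_0})$ and $\mathbb S^{d-d_0-1}(\sqrt{d-d_0})$, and $\varphi\in L^2$. Note that $\|x\|=r\sqrt m$.

We take $O$ to be Haar distributed. A *feature map* is a list of Borel functions $\phi_1,\dots,\phi_N$ that are square integrable on $\mathbb S^{d-1}(r\sqrt m)$. It may be random, and may depend on $d,d_0,r$ and even $\varphi$, but it is independent of $O$. Its approximation error is
$$R(f_*;\mathcal F)=\mathbb E\inf_{f\in\mathcal F}\mathbb E_x\big[(f_*(x)-f(x))^2\big].$$
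The outer expectation is over $O$ and the features. This is a lower bound on the expected test error of any fitting procedure, at any sample size.

Composing the features with an independent random rotation makes the error the same for every $O$. Hence the best average error over $O$ equals the minimax error.

By symmetry (Lemma 2), each feature map has numbers $\tau_k\in[0,1]$ such that, for all $\varphi$,
$$R(f_*;\mathcal F)=\sum_{k\ge0}(1-\tau_k)\|\mathsf P_kf_*\|^2 .\tag{2}$$
Thus $\tau_k$ is the fraction of the degree-$k$ component that the features capture.

### 2.2 A sharp characterization of the best feature map

**Theorem 1.** Let $1\le k<d_0$ and $\gamma_k=(1-k/d_0)^{-k}$. Every feature map satisfies
$$N\ \ge\ \sum_{j=0}^k\binom{d_0-k-1}{k-j}\binom{d-d_0-1}{j}\,\frac{\tau_k}{\tau_k+\gamma_k\,r^{2j}(1-\tau_k)} .\tag{3}$$

To interpret (3), put $\tau_k=1/(1+\nu)$ and neglect the corrections in $k/d_0$. The right side becomes $\sum\theta/(\theta+\nu)$, summed over the multilinear monomials of degree $k$, with $\theta=r^{-2j}$ for a monomial with $j$ noise coordinates. With equality, this is the Marchenko–Pastur equation for Gaussian features with that spectrum.

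From now on, asymptotic statements assume
$$d_0=\lfloor d^\eta\rfloor\ \text{ with }\eta\in(0,1),\qquad r\to\infty,\qquad d_0/m\to\alpha\in[0,1].\tag{4}$$
The scaling $r^2=d^\kappa$, $\kappa>0$, of [GMMM20] gives $\alpha=0$, $1/2$ or $1$, according as $\kappa+\eta$ is below, equal to or above $1$. For a fixed integer $\ell\ge1$ and $\psi>0$, define
$$\Psi_\ell(s)=(1-s)\Big(\alpha^\ell+\frac{1-\alpha^\ell}{s}\Big),\qquad \rho=\inf\{s\in(0,1]:\Psi_\ell(s)\le\psi\}.$$

**Theorem 2 (RF is optimal).** Assume (4) and $N\,\ell!/m^\ell\to\psi\in(0,\infty)$.

(a) Every sequence of feature maps satisfies, uniformly in $\varphi$,
$$R(f_*;\mathcal F)\ \ge\ \rho\,\|\mathsf P_\ell f_*\|^2+\|\mathsf P_{>\ell}f_*\|^2-o_d(1)\|f_*\|^2 .$$

(b) Equality holds, up to $o_d(1)\|f_*\|^2$, for the RF model
$$\phi_i(x)=\sigma\Big(\frac{\langle w_i,x\rangle}{r\sqrt m}\Big),\qquad w_i\sim_{iid}\mathsf N(0,I_d),\qquad \sigma=\frac{\mathrm{He}_\ell}{\sqrt{\ell!}}+m^{-1/4}\sum_{k<\ell}\mathrm{He}_k .$$

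The optimal error is therefore a staircase with steps at $N\asymp m^\ell$, and the shape of a step depends on the spike.

- If the spike carries almost all the variance ($\alpha=1$), then $\rho=(1-\psi)_+$. The error on degree $\ell$ vanishes at $\psi=1$.
- If it carries a vanishing fraction ($\alpha=0$), then $\rho=1/(1+\psi)$. No constant multiple of $m^\ell$ features removes this error.

### 2.3 NT models

Call the following a *gated model*, where the gates $\phi_i$ form an arbitrary feature map:
$$\mathcal F=\Big\{\sum_{i=1}^N p_i(x)\phi_i(x):\ p_i\text{ a polynomial of degree at most }s_i\Big\}.$$
This is again a model of the form (1), with many more than $N$ features. NT is contained in a gated model with $s_i=1$. Higher-order Taylor expansions of a two-layer network correspond to larger $s_i$.

**Theorem 3 (Effective number of parameters).** Let $M=\lfloor m\rfloor$ and $p_{\rm eff}=\sum_{i\le N}\binom{M+s_i}{s_i}$. For $1\le k<d_0$, every gated model satisfies
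$$\tau_k\le\gamma_k\,p_{\rm eff}\Big/\binom Mk .$$
If (4) holds, the $s_i$ are bounded and $p_{\rm eff}=o_d(m^{\ell+1})$, then
$$R(f_*;\mathcal F)\ge(1-o_d(1))\|\mathsf P_{>\ell}f_*\|^2.$$

For NT we have $p_{\rm eff}=N(M+1)$. So the lower bound in [GMMM20, Theorem 3] needs no smoothness or non-degeneracy condition on $\sigma$, and it applies to ReLU.

The tangent model of a deep fully connected network is also contained in a gated model. Each first-layer neuron contributes $M+1$ to $p_{\rm eff}$, and each parameter of a later layer contributes one.

By [GMMM20, Theorem 4], a network with free weights fits degree $\ell$ with $d_0^{\ell-1+\delta}$ neurons. Any choice of fixed gates with $s_i=1$ needs order $m^{\ell-1}$. For $\ell\ge2$ and $\kappa+\eta<1$, no redesign of the gates closes this gap.

### 2.4 Arbitrary kernels

Let $K(x,x')=\sum_{j\ge1}\phi_j(x)\phi_j(x')$ be any kernel that does not depend on $O$, with $K(x,x)$ integrable on $\mathbb S^{d-1}(r\sqrt m)$. Rotational invariance is not required. Let $T$ be its integral operator under the covariate distribution, and let
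$$\mathrm{df}(\nu)=\operatorname{Tr}T(T+\nu)^{-1}.$$
Population ridge regression with penalty $\nu$ leaves the residual $\nu(T+\nu)^{-1}f_*$.

**Theorem 4.** Assume (4) and $n\,\ell!/m^\ell\to\psi\in(0,\infty)$. Let $\nu>0$, which may depend on the signal subspace, satisfy $\mathrm{df}(\nu)\le n$. Then
$$\mathbb E\|\nu(T+\nu)^{-1}f_*\|^2\ \ge\ \rho^2\|\mathsf P_\ell f_*\|^2+\|\mathsf P_{>\ell}f_*\|^2-o_d(1)\|f_*\|^2 .$$

The deterministic equivalent for kernel ridge regression (KRR) with $n$ samples and ridge $\lambda\ge0$ defines $\nu$ by $\mathrm{df}(\nu)=n-\lambda/\nu$. Its predicted error is at least $\|\nu(T+\nu)^{-1}f_*\|^2$ [MS24]. Wherever that equivalent is valid, no kernel improves on the sample size $d_{\rm eff}^\ell$ of [GMMM20, Theorem 1]. We do not claim an assumption-free bound for KRR at finite sample size.

## 3 Discussion

Polynomial barriers for RF, NT and KRR were proved on the sphere in [GMMM19], and for spiked covariates in [GMMM20]. Later work gave general spectral conditions [MMM22] and precise asymptotics for RF [HLM24, DLM24]. Anisotropic data are treated further in [DWY21, BES+23, RWL26]. These results evaluate a given model or a structured family of models. Theorem 2(b) belongs to this tradition and uses standard random matrix tools. The new point is the matching lower bound over all feature maps.

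Our argument ends with Bessel's inequality, as dimension counting does [Bar93, AL19, KMS20]. Kamath, Montasser and Srebro [KMS20] distinguish features that may depend on the input distribution from features that may not, and their lower bounds concern the former. In the spiked model the two complexities are of order $d_0^\ell$ and $m^\ell$. Daniely and Malach [DM20] allow the input distribution to depend on the target, but their distributions share a uniform component. Here the distributions are mutually singular, and the randomly rotated cube takes the place of that component.

Among linear oblivious embeddings, sharp optimality results are due to Epperly and Webber [EW26]. Theorem 1 allows nonlinear features, even for $k=1$. Lemma 1 below is a one-sided variant of the analysis of Dereziński and Rebrova [DR22], without a stable rank condition. The passage from a kernel to finitely many features by random projection, used in Theorem 4, is classical; see [KMS20].

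The independence of the features from $U$ is essential, since $O(d_0^\ell)$ features suffice once $U$ is known. To do better than RF in this model, a method must adapt its representation to the data.

## A Technical background

### A.1 Functions on a product of spheres

Split $\mathbb R^d$ into $Q$ blocks of dimensions $d_q\ge2$, with variances $\lambda_q>0$. Let $\mu$ be the uniform measure on
$$\mathcal Z=\prod_{q\le Q}\mathbb S^{d_q-1}\big(\sqrt{\lambda_qd_q}\big).$$
For $i$ in block $q$, write $\bar z_i=z_i/\sqrt{\lambda_q}$. The group $\mathcal G=\prod_q\mathrm O(d_q)$ acts transitively on $\mathcal Z$. We use the following standard facts.

1. We have $L^2(\mu)=\bigoplus_{\mathbf k}V_{\mathbf k}$, where $V_{\mathbf k}$ is spanned by products of spherical harmonics of degrees $k_1,\dots,k_Q$. These are inequivalent irreducible representations of $\mathcal G$. Hence a bounded self-adjoint operator commuting with $\mathcal G$ is scalar on each of them.

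2. The dimension of $V_{\mathbf k}$ is $B_{\mathbf k}=\prod_qB(d_q,k_q)$. Here $B(n,k)\le\binom{n+k-1}k$ is nondecreasing in $k$, and $B(n,k)\sim n^k/k!$ for fixed $k$. Every orthonormal basis $(Y_s)$ of $V_{\mathbf k}$ satisfies $\sum_sY_s(z)^2=B_{\mathbf k}$.

3. If $S$ has $k_q$ indices in block $q$, then $\chi_S=\prod_{i\in S}\bar z_i$ belongs to $V_{\mathbf k}$. Distinct monomials are orthogonal, and
$$\|\chi_S\|^2=c_{\mathbf k}:=\prod_q\prod_{j=0}^{k_q-1}\frac{d_q}{d_q+2j}.$$

4. The even moments of a linear form are at most those of a Gaussian with the same variance. This holds on each sphere, and is preserved by sums of independent symmetric variables.

### A.2 Gaussian features

**Lemma 1.** Let $T$ be a positive trace class operator on $L^2(\mu)$, and let $\Pi_N$ project onto the span of $g_1,\dots,g_N\sim_{iid}\mathsf N(0,T)$. Suppose $\mathrm{df}(\nu)\le n$ for an integer $n\ge2$. There is an absolute constant $C$ such that, for $N\ge n+C\sqrt{n\log n}$,
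$$\mathbb E\,\Pi_N\succeq T(T+\nu)^{-1}.$$

*Proof.* Let $\theta_1\ge\theta_2\ge\cdots$ and $e_j$ be the eigenvalues and eigenvectors of $T$. By sign symmetry, $\mathbb E\Pi_N$ is diagonal in this basis. Put
$$\mathcal E_p=\mathbb E\|(I-\Pi_p)g_{p+1}\|^2=\sum_j\theta_j\,\mathbb E\|(I-\Pi_p)e_j\|^2,\qquad \nu_p=\frac{\mathcal E_{p-1}}{p-2}\quad(p\ge3).$$
The sequence $\nu_p$ is nonincreasing.

**Step 1. One coordinate.** Fix $j$ with $\theta_j>0$. For $i\le p$, write $g_i=\sqrt{\theta_j}\,\zeta_ie_j+g_i'$ with $g_i'\perp e_j$. Conditionally on $\zeta$, an orthogonal recombination of the $g_i$ reduces to the case $\zeta=(\|\zeta\|,0,\dots,0)$, without changing the law of the $g_i'$.

The span then contains $\sqrt{\theta_j}\|\zeta\|e_j+h$, where $h$ is the component of $g_1'$ orthogonal to $g_2',\dots,g_p'$. Therefore $\|(I-\Pi_p)e_j\|^2\le t/(t+\theta_j)$, with $t=\|h\|^2/\|\zeta\|^2$. Now $h$ is independent of $\zeta$, $\mathbb E\|h\|^2\le\mathcal E_{p-1}$, and $\mathbb E\|\zeta\|^{-2}=1/(p-2)$. Jensen's inequality gives
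$$\mathbb E\|(I-\Pi_p)e_j\|^2\le\frac{\nu_p}{\nu_p+\theta_j}.\tag{5}$$
It remains to prove $\nu_N\le\nu$.

**Step 2. An initial bound.** We follow [HMT11, Theorem 10.5]. Let $Z\in\mathbb R^{n\times(n+2)}$ contain the first $n$ standardized coordinates of $g_1,\dots,g_{n+2}$, and let $\zeta$ contain those of $g_{n+3}$. The vector $c=Z^+\zeta$ has $\mathbb E\|c\|^2=\mathbb E\operatorname{Tr}(ZZ^\top)^{-1}=n$. The first $n$ coordinates of $g_{n+3}-\sum_ic_ig_i$ vanish, so $\mathcal E_{n+2}\le(n+1)\sum_{j>n}\theta_j$.

The assumption $\mathrm{df}(\nu)\le n$ forces $\theta_{n+1}\le n\nu$. Hence
$$\nu_{n+3}\le\sum_{j>n}\theta_j\le(n+1)\nu\,\mathrm{df}(\nu)\le n(n+1)\nu.$$

**Step 3. Contraction.** Multiply (5) by $\theta_j$ and sum. If $\nu_p>\nu$, this gives $\nu_{p+1}\le\nu_p\,\mathrm{df}(\nu_p)/(p-1)\le\nu_p\,n/(p-1)$. So $\nu_N>\nu$ would imply
$$1<n(n+1)\prod_{i=2}^{N-n-2}(1+i/n)^{-1}.$$
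This is false when $C$ is large enough. ∎

## B General framework and main theorem

### B.1 Setup on the product of spheres

Let $x=Oz$, with $z\sim\mu$ and $O$ Haar. Targets are functions $f\in L^2(\mu)$ of $z=O^\top x$, and feature maps are defined as before. The spiked model has two blocks, with dimension and variance $(d_0,r^2)$ and $(d-d_0,1)$. Its targets involve only the degrees $\mathbf k=(k,0)$.

Let $\Pi_O$ be the projection in $L^2(\mu)$ onto the span of the functions $\phi_i(O\,\cdot)$. We need its values at individual points. With $\phi=(\phi_i)_{i\le N}$ and $\Gamma_O=\int\phi(Oy)\phi(Oy)^\top\mu(dy)$, define
$$F_f(z)=(\Pi_Of)(z):=\phi(Oz)^\top\,\Gamma_O^+\int\phi(Oy)f(y)\,\mu(dy).$$
Set it to zero on the null set of $O$ for which the features are not in $L^2(\mu)$. For each $z\in\mathcal Z$, $F_f(z)$ is a random variable that is linear in $f$.

**Lemma 2.** The operator $\mathbb E\Pi_O$ acts on $V_{\mathbf k}$ as a scalar $\tau_{\mathbf k}\in[0,1]$, and $\sum_{\mathbf k}B_{\mathbf k}\tau_{\mathbf k}\le N$. For every $z\in\mathcal Z$, every $f\in V_{\mathbf k}$ and every orthonormal basis $(Y_s)$ of $V_{\mathbf k}$,
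$$\mathbb EF_f(z)=\tau_{\mathbf k}f(z),\qquad\sum_s\operatorname{Var}F_{Y_s}(z)=B_{\mathbf k}\,\tau_{\mathbf k}(1-\tau_{\mathbf k}).\tag{6}$$

*Proof.* For $h\in\mathcal G$, invariance of $\mu$ gives $(\Pi_Of)(hz)=(\Pi_{Oh}(f\circ h))(z)$. Since $Oh$ is Haar,
$$F_f(hz)\overset{d}{=}F_{f\circ h}(z).\tag{7}$$
Thus $\mathbb E\Pi_O$ commutes with $\mathcal G$, and is scalar on each $V_{\mathbf k}$. It lies between $0$ and $I$, and has trace at most $N$.

The sum $\sum_s\mathbb EF_{Y_s}(z)^2$ does not depend on the basis. By (7) and transitivity, it does not depend on $z$ either. It therefore equals its $\mu$-average, which is $B_{\mathbf k}\tau_{\mathbf k}$.

For almost every $z$, the first identity in (6) holds for all $Y_s$, and hence for all $f\in V_{\mathbf k}$. By (7) it holds for every $z$. Subtracting $\tau_{\mathbf k}^2\sum_sY_s(z)^2$ from the second moments gives the second identity. ∎

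The approximation error of $f$ is $\langle f,(I-\mathbb E\Pi_O)f\rangle$, which proves (2).

### B.2 The optimal number of features

Define
$$m_q=\sum_{p\le Q}d_p\min\Big(1,\frac{\lambda_p}{\lambda_q}\Big),\qquad N_*=\prod_{q\le Q}m_q^{k_q}.$$
For the signal block of the spiked model, $m_q=m$.

**Theorem 5.** Let $k=\sum_qk_q\ge1$, and assume $d_q\ge2k+2$ for all $q$. There is a constant $C=C(Q,k)$ such that, for all variances $\lambda_q$ and all $N\ge1$:

(a) every feature map of size $N$ has $\tau_{\mathbf k}\le CN/N_*$;

(b) some feature map of size $N$ has $1-\tau_{\mathbf k}\le C(N_*/N)^{1/k}$.

Both statements hold for gated models with $N$ gates and $s_i=1$, with $N_*$ replaced by $N_*/\max_{q:k_q>0}m_q$.

The RF and NT thresholds in [GMMM20, Appendix C] have the same form, with $\sum_pd_p\lambda_p/\lambda_q$ in place of $m_q$. The difference is the minimum. A direction of very large variance costs an optimal feature map only one dimension, whereas it costs those models $\lambda_p/\lambda_q$.

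For example, take three blocks with $(d_q,\lambda_q)$ of order $(d^{1/2},d)$, $(d^{1/4},d^{1/4})$ and $(d,1)$. For a target of degree $k$ on the second block, RF with a fixed activation as in [GMMM20] needs $d^{5k/4}$ features. The optimum is $d^{3k/4}$.

## C Proofs of the lower bounds

### C.1 Preliminaries

Fix $\mathbf k$ with $k_q<d_q$ for all $q$, and a monomial $\chi=\chi_S\in V_{\mathbf k}$. Write
$$\tau=\tau_{\mathbf k},\qquad\gamma=\prod_q(1-k_q/d_q)^{-k_q}.$$
A cube has $\mu$-measure zero, so we first need a variance bound at individual points.

**Lemma 3.** If $z\in\mathcal Z$ and $|\bar z_i|\le1$ for all $i\in S$, then $\operatorname{Var}F_\chi(z)\le\gamma\,\tau(1-\tau)$.

*Proof.* Let $v(z)=\operatorname{Var}F_\chi(z)$. By (7), $v$ is invariant under sign changes and under elements of $\mathcal G$ that fix the coordinates in $S$. So it depends only on $(\bar z_i^2)_{i\in S}$.

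**Step 1. The point $\bar z=(1,\dots,1)$.** Permutations within blocks fix this point. Hence all $\prod_q\binom{d_q}{k_q}$ monomials of $V_{\mathbf k}$ give the same variance there. Normalize them and complete them to an orthonormal basis. At this point, (6) and the formulas in A.1 give
$$v\le\frac{c_{\mathbf k}B_{\mathbf k}}{\prod_q\binom{d_q}{k_q}}\,\tau(1-\tau)\le\prod_q\Big(\frac{d_q}{d_q-k_q+1}\Big)^{k_q}\tau(1-\tau).$$

**Step 2. Changing one coordinate.** Fix $i\in S$ in block $q$, and freeze the other $\bar z_j$, $j\in S$, at values in $[-1,1]$. Let $E$ be the span of the axes of block $q$ that are not in $S\setminus\{i\}$. Let $y$ be the component of $\bar z$ in $E$. Then $\dim E\ge2$ and $L:=\|y\|^2\ge d_q-k_q+1$.

For $e\in E$, the function $f_e=\langle e,\bar z\rangle\chi_{S\setminus\{i\}}$ belongs to $V_{\mathbf k}$. The map $e\mapsto\operatorname{Var}F_{f_e}(z)$ is a nonnegative quadratic form. By (7), it is invariant under orthogonal maps of $E$ that fix $y$. For unit $e$ it therefore equals
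$$A\big(1-\langle e,y\rangle^2/L\big)+A'\langle e,y\rangle^2/L,\qquad A,A'\ge0.$$

By (7) again, rotating $y$ has the same effect as applying the inverse rotation to $e$. So, as a function of $s=\bar z_i^2\in[0,L]$, we have $v(s)=A(1-s/L)+A's/L$. For $s\le1$,
$$v(s)\le A+\frac{A'}L\le\frac L{L-1}\,v(1)\le\frac{d_q-k_q+1}{d_q-k_q}\,v(1).$$
Apply this to each $i\in S$ in turn, and then use Step 1. ∎

### C.2 Restriction to a box

A *box* is a set of points
$$b(\varepsilon)=(t_1\varepsilon_1,\dots,t_M\varepsilon_M,\,a),\qquad\varepsilon\in\{\pm1\}^M,$$
with fixed $t_i>0$ and $a\in\mathbb R^{d-M}$. Write $\varepsilon_J=\prod_{i\in J}\varepsilon_i$.

Call $J\subseteq[M]$ *admissible with weight* $w_J>0$ if there is an orthogonal matrix $A_J$ such that, for every $\varepsilon$, the point $z=A_J^\top b(\varepsilon)$ satisfies
$$z\in\mathcal Z,\qquad|\bar z_i|\le1\ \ (i\in S),\qquad\chi(z)=\sqrt{w_J}\,\varepsilon_J .$$

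**Proposition 1.** Suppose the restriction of $\mathcal F$ to every orthogonal image of the box has dimension at most $p$. Then, for any family of distinct admissible sets,
$$p\ \ge\ \sum_J\frac{\tau w_J}{\tau w_J+\gamma(1-\tau)}.$$
In particular, each set of weight one contributes at least $\tau/\gamma$.

*Proof.* Assume $\tau>0$. Let $G$ be Haar and independent of the features. In $L^2(\{\pm1\}^M)$ with the uniform measure, let $P$ project onto
$$\{\varepsilon\mapsto f(Gb(\varepsilon)):f\in\mathcal F\}.$$
For each $J$, set
$$g_J(\varepsilon)=(\Pi_{GA_J}\chi)\big(A_J^\top b(\varepsilon)\big).$$
This is a linear combination of the $\phi_i(Gb(\varepsilon))$, with coefficients that do not depend on $\varepsilon$. Thus every $g_J$ lies in the range of the same projection $P$.

Since $GA_J$ is Haar, Lemmas 2 and 3 give, for each $\varepsilon$,
$$\mathbb Eg_J(\varepsilon)=\tau\sqrt{w_J}\,\varepsilon_J,\qquad\mathbb Eg_J(\varepsilon)^2\le\tau^2w_J+\gamma\tau(1-\tau).$$
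By the Cauchy–Schwarz inequality,
$$\tau^2w_J=\big(\mathbb E\langle g_J,P\varepsilon_J\rangle\big)^2\le\big(\tau^2w_J+\gamma\tau(1-\tau)\big)\,\mathbb E\|P\varepsilon_J\|^2 .$$
The $\varepsilon_J$ are orthonormal, so $\sum_J\|P\varepsilon_J\|^2\le\operatorname{Tr}P\le p$. ∎

### C.3 Proof of Theorem 1

Take the box with

- $d_0-k-1$ long coordinates $\pm r$;
- $d-d_0-1$ short coordinates $\pm1$;
- one constant coordinate equal to $\sqrt{(k+1)r^2+1}$;
- $k+1$ zero coordinates.

There are $d$ coordinates, and every vertex has squared norm $r^2d_0+d-d_0$.

Let $J$ consist of $k-j$ long and $j$ short coordinates. As an orthonormal basis of the signal subspace, take all the long axes, the $j$ short axes in $J$, $k-j$ zero axes, and one more unit vector. Choose this vector in the plane of the constant axis and an unused zero axis, so that its squared inner product with $b(\varepsilon)$ is $(k+1)r^2-j$. This is possible because $0\le(k+1)r^2-j\le(k+1)r^2+1$.

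These are $d_0$ vectors, and every vertex has squared norm $r^2d_0$ in their span. Place the axes of $J$ in the positions $S$, and complete the basis to a matrix $A_J$. Then $J$ is admissible with weight $r^{-2j}$. Proposition 1 with $p=N$ gives (3). ∎

### C.4 Proof of Theorem 2(a)

Fix $k\ge\ell$ and $s\in(0,1)$. Suppose $1-\tau_k\le s$ along a subsequence. The right side of (3) increases with $\tau_k$, so we may substitute $\tau_k=1-s$. Since $\gamma_k\to1$, $r\to\infty$ and $(d-d_0)/r^2=m-d_0$,
$$\frac{N\,k!}{m^k}\ge\alpha^k(1-s)+\frac{1-s}s\sum_{j=1}^k\binom kj\alpha^{k-j}(1-\alpha)^j-o_d(1)=\Psi_k(s)-o_d(1).$$

For $k=\ell$ this forces $s\ge\rho$, so $\liminf(1-\tau_\ell)\ge\rho$. For $k>\ell$ it is impossible, so $\tau_k\to0$.

Finally, fix $k_0$ with $\eta k_0>\ell$. Since $N=O(d^\ell)$, Lemma 2 gives $\sup_{k\ge k_0}\tau_k\le N/B(d_0,k_0)\to0$. Hence $\sup_{k>\ell}\tau_k\to0$, and (2) completes the proof. ∎

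### C.5 Proof of Theorem 3

Use the box $(r\varepsilon_1,\dots,r\varepsilon_M,\ r\sqrt{m-M},\ 0,\dots,0)$. We have $d_0\le M\le m\le d$, and the constant coordinate is omitted if $M=d$.

Any $k$-subset of $[M]$ extends to a $d_0$-subset, whose axes can serve as the signal basis. So all $\binom Mk$ subsets are admissible with weight one.

Every orthogonal image of the box lies in an affine space of dimension $M$. On that space, polynomials of degree at most $s_i$ span $\binom{M+s_i}{s_i}$ dimensions. Proposition 1 with $p=p_{\rm eff}$ proves the first claim.

Under the hypotheses of the second claim, $\tau_k\to0$ for each fixed $k>\ell$. The total number of features is polynomial in $d$, so Lemma 2 handles all large $k$ as in C.4. ∎

### C.6 Proof of Theorem 5(a)

Let the $j$-th index of $S$ belong to block $q(j)$, for $j\le k$. Choose a block $p(j)$ that contributes at least $m_{q(j)}/Q$ to the sum defining $m_{q(j)}$. Set $M_j=1+\lfloor m_{q(j)}/(2kQ)\rfloor$. Then
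$$M_j-1\le\frac{d_{p(j)}}{2k},\qquad(M_j-1)\lambda_{q(j)}\le\frac{d_{p(j)}\lambda_{p(j)}}{2k}.$$

Form $k$ groups of coordinates, where group $j$ has $M_j$ entries $\pm\sqrt{\lambda_{q(j)}}$. Let $J$ contain one coordinate from each group. Send the chosen coordinate of group $j$ to the $j$-th position of $S$, and send the rest of that group to block $p(j)$.

Block $p$ receives at most $k+d_p/2\le d_p-1$ coordinates, of total squared norm at most $\lambda_p(k+d_p/2)\le\lambda_pd_p$. Neither total depends on $J$. We can therefore add, for each block, one constant coordinate that completes its norm, and zero coordinates that complete its dimension.

In the resulting box, each such $J$ is admissible with weight one, with $A_J$ a permutation matrix. Their number is $\prod_jM_j\ge N_*/(2kQ)^k$. Since $\gamma\le2^k$, Proposition 1 proves the claim.

For gated models, the restriction to the box has dimension at most $N(1+\sum_jM_j)\le CN\max_{q:k_q>0}m_q$. ∎

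### C.7 Proof of Theorem 4

Let $N=n+\lceil C\sqrt{n\log n}\rceil$, with $C$ as in Lemma 1. Consider the $N$ features $\sum_jG_{ij}\phi_j$, with independent standard Gaussian $G_{ij}$. They are independent of $O$ and $N\sim n$, so the bounds on $\tau_k$ in C.4 apply to them.

Conditionally on $O$, these features are independent $\mathsf N(0,T)$ elements of $L^2(\mu)$. Put $D=\nu(T+\nu)^{-1}$. Lemma 1 gives $\mathbb ED\succeq I-\mathbb E\Pi_O$. For a unit vector $f\in V_{(k,0)}$, it follows that
$$\mathbb E\|Df\|^2\ge\big(\mathbb E\langle f,Df\rangle\big)^2\ge(1-\tau_k)^2 .$$
The operator $\mathbb ED^2$ commutes with $\mathcal G$, so different degrees contribute additively. The claim follows. ∎

## D Proofs of the upper bounds

### D.1 Proof of Theorem 2(b)

By rotational invariance, take $O=I$. Write $\hat z=z/(r\sqrt m)$, which is a unit vector. By (2) and part (a), it suffices to prove that $\tau_k\to1$ for $k<\ell$ and that $\limsup(1-\tau_\ell)\le\rho$.

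**Step 1. Lower degrees, and the case $\alpha=0$.** For $k\le\ell$, let $\chi=\bar z_1\cdots\bar z_k$ and $\mu_k=\mathbb E\sigma^{(k)}(G)$. Gaussian integration by parts gives
$$\mathbb E\big[w_1\cdots w_k\,\sigma(\langle w,\hat z\rangle)\big]=\mu_k\,m^{-k/2}\chi(z).$$
Hence
$$\hat f(z)=\frac{m^{k/2}}{N\mu_k}\sum_{i\le N}w_{i1}\cdots w_{ik}\,\sigma(\langle w_i,\hat z\rangle)$$
belongs to $\mathcal F$, has mean $\chi$, and satisfies
$$\mathbb E\|\hat f-\chi\|^2\le\frac{m^k}{N\mu_k^2}\,\mathbb E\big[w_1^2\cdots w_k^2\,\sigma(\langle w,\hat z\rangle)^2\big].\tag{8}$$
The last expectation is bounded, and $\|\chi\|\to1$. For $k<\ell$ we have $\mu_k=k!\,m^{-1/4}$. Then (8) is $O(m^{-1/2})$, so $\tau_k\to1$.

Now let $k=\ell$ and $\alpha=0$. The correlation of $\langle w,\hat z\rangle$ with each of $w_1,\dots,w_\ell$ is at most $\sqrt{d_0/m}\to0$ in absolute value. So the last expectation in (8) tends to one. Since $\mu_\ell^2=\ell!$, the bound (8) tends to $1/\psi$. The function $\frac\psi{1+\psi}\hat f$ then has mean squared error at most $1/(1+\psi)+o_d(1)$, as required.

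Assume $\alpha>0$ from now on.

**Step 2. Decomposition of the features.** Let $g_w=\mathrm{He}_\ell(\langle w,\hat z\rangle)/\sqrt{\ell!}$, viewed as an element of $L^2(\mu)$. Its covariance operator has kernel $\langle\hat z,\hat z'\rangle^\ell$, has trace one, and commutes with $\mathcal G$.

To find its eigenvalue on $V_{(\ell-j,j)}$, test it on a monomial $\chi_S$ in that space. By sign symmetry, only the $\ell!$ entries of $\mathbb E[\chi_S\hat z^{\otimes\ell}]$ indexed by orderings of $S$ are nonzero. The eigenvalue is therefore
$$\theta_j=\ell!\,c_{(\ell-j,j)}\,m^{-\ell}r^{-2j}.$$
With $B_j=\dim V_{(\ell-j,j)}$, we obtain
$$B_j\theta_j\to\binom\ell j\alpha^{\ell-j}(1-\alpha)^j,\qquad N\theta_0\to\psi,\qquad N\theta_j\to0\quad(j\ge1).$$

Write the $i$-th feature as $u_i+v_i+e_i$. Here $u_i$ and $v_i$ are the projections of $g_{w_i}$ onto $V_{(\ell,0)}$ and $\bigoplus_{j\ge1}V_{(\ell-j,j)}$. The limits of $B_j\theta_j$ sum to one, and the lower-order terms of $\sigma$ vanish in the limit. Hence
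$$\mathbb E\|v_i\|^2\to\beta:=1-\alpha^\ell,\qquad\mathbb E\|e_i\|^2\to0 .$$
Let $\mathsf U,\mathsf V,\mathsf E$ be the operators on $\mathbb R^N$ with columns $u_i,v_i,e_i$.

**Step 3. Concentration of quadratic forms.** Let $A$ be self-adjoint with $\|A\|_{\rm op}\le1$. By Hölder's inequality, the derivative of $w\mapsto\langle g_w,Ag_w\rangle$ in a unit direction $e$ is bounded by
$$C\|g_w\|\,\big\|\mathrm{He}_\ell'(\langle w,\hat z\rangle)\big\|_{L^4}\,\big\|\langle e,\hat z\rangle\big\|_{L^4}.$$
The last factor is $O(m^{-1/2})$, uniformly in $e$, by fact 4 in A.1. The other factors have bounded fourth moments, because $\langle w,\hat z\rangle$ is standard normal for each $z$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\langle g_w,Ag_w\rangle\le C/m.\tag{9}$$
In particular,
$$\mathbb E\|\mathsf V^*\mathsf V-\beta I\|_F^2\le N\,\mathbb E(\|v_1\|^2-\beta)^2+N^2\sum_{j\ge1}B_j\theta_j^2=o_d(N).\tag{10}$$

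**Step 4. The signal block.** We use the following case of [BZ08, Theorem 1.1]. Let $y_1,\dots,y_N\in\mathbb R^B$ be i.i.d. with $\mathbb Eyy^\top=I$, and let $B/N\to c\in(0,\infty)$. Suppose $\operatorname{Var}(y^\top Ay)=o(N^2)$ for all deterministic matrices $A$ of bounded norm. Then the spectral distribution of $N^{-1}\sum_iy_iy_i^\top$ converges to the Marchenko–Pastur law with ratio $c$. Under this law, the mean of $t/(\cdot+t)$, for $t>0$, is the root $s\in(0,1)$ of $(1-s)(c+t/s)=1$.

By (9), the theorem applies to $y_i=u_i/\sqrt{\theta_0}$, with $c=\alpha^\ell/\psi$. Fix $s\in(\rho,1)$. Since $\Psi_\ell(s)<\psi$, there is $b>\beta$ with $(1-s)(\alpha^\ell+b/s)=\psi$. Put $W=\mathsf U\mathsf U^*$ and take $t=b/\psi$. Since $N\theta_0\to\psi$,
$$B_0^{-1}\,\mathbb E\operatorname{Tr}b(W+b)^{-1}\to s.\tag{11}$$

**Step 5. Choice of coefficients.** Approximate $f\in V_{(\ell,0)}$ using the coefficient vector $\mathsf Cf$, where $\mathsf C=\mathsf U^*(W+b)^{-1}$. We have $\|\mathsf C\|_{\rm op}^2\le1/(4b)$. Summing the errors over an orthonormal basis gives
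$$B_0(1-\tau_\ell)\le\mathbb E\|I-(\mathsf U+\mathsf V+\mathsf E)\mathsf C\|_F^2 .$$

The last operator is negligible, since $\mathbb E\|\mathsf E\mathsf C\|_F^2=o_d(N)$. The ranges of $I-\mathsf U\mathsf C$ and $\mathsf V\mathsf C$ are orthogonal. By (10) and $\|\mathsf C\mathsf C^*\|_F=O(\sqrt N)$,
$$\mathbb E\|\mathsf V\mathsf C\|_F^2\le b\,\mathbb E\|\mathsf C\|_F^2+o_d(N).$$
Finally,
$$\|I-\mathsf U\mathsf C\|_F^2+b\|\mathsf C\|_F^2=\operatorname{Tr}\,(b^2+bW)(W+b)^{-2}=\operatorname{Tr}b(W+b)^{-1}.$$
Since $B_0\asymp N$, (11) yields $\limsup(1-\tau_\ell)\le s$. Let $s\downarrow\rho$. ∎

### D.2 Proof of Theorem 5(b)

Fix a monomial $\chi_S\in V_{\mathbf k}$ and $\delta\in(0,1]$. For $w\sim\mathsf N(0,I_d)$, the feature $\langle w,x\rangle$ is a Gaussian element of $L^2(\mu)$. Its covariance has eigenfunctions $\bar z_i$, with eigenvalue $\lambda_p$ in block $p$. Therefore $\mathrm{df}(\delta\lambda_q)\le m_q/\delta$.

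For each $i\in S$ in block $q$, draw a list of $\lceil Cm_q/\delta\rceil$ such features. Let $u_i$ be the projection of $\bar z_i$ onto their span. It is a linear form with $\|u_i\|\le1$, and Lemma 1 gives $\mathbb E\|u_i-\bar z_i\|^2\le\delta$.

Take as features all products with one factor from each list. There are at most $C\delta^{-k}N_*$ of them, and their span contains $\prod_{i\in S}u_i$. Telescoping, Hölder's inequality and fact 4 in A.1 give
$$\Big\|\prod_{i\in S}u_i-\chi_S\Big\|\le C\sum_{i\in S}\|u_i-\bar z_i\| .$$
Since $\|\chi_S\|^2\ge2^{-k}$, we obtain $1-\tau_{\mathbf k}\le C\delta$. Choose $\delta$ to be a large constant multiple of $(N_*/N)^{1/k}$. If this exceeds one, the claim is trivial.

For gated models, omit the list with the largest $m_q$ and use the remaining products as gates. The affine coefficients supply the missing factor $\bar z_i$ exactly. ∎
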